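# Sharp limits of stability inference from partial recordings of random reversible systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recording of an ecosystem, a neural circuit or a market covers a small part of the system whose stability is in question. We ask how long such a recording must be to reveal the distance $r$ of the whole system from instability.

We study a stationary reversible Ornstein–Uhlenbeck process of dimension $N$ with unit diffusion. Its drift has Haar-distributed eigenvectors and a stable spectrum like that of the Gaussian Orthogonal Ensemble (GOE), apart from at most one slower mode. The coupling and the sampling interval are fixed, and $K\le N^{1-\varepsilon}$ coordinates are recorded at $M$ times. We prove lower bounds for all estimators and construct estimators that match them, up to factors $N^{o(1)}$ in the following formulas. A mode at a fixed rate $r$ below the bulk becomes visible at $M=N(N/K)^{1/h(r)}$, where $h$ is an explicit harmonic measure. If $r$ vanishes as a power of $N$, resolving it takes $M=\max(N^2r^3/K,\,1/r)$. For the GOE itself, the record is asymptotically independent of the entire spectrum until $\log M=(N/K)^{1/3}$. Beyond this length the Tracy–Widom fluctuation of $r$ can be recovered.

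In this model the budget $M\approx1/r$ identified by Costa et al. can therefore be attained from one coordinate, even with fewer than $N$ snapshots. It is attainable only when $r$ is below about $K^{1/4}N^{-1/2}$.

## 1 Introduction

Since May [1], random matrices have served as models of large systems close to losing stability. Whether the remaining margin can be measured is a separate question. Costa, Hoshisashi, Morone, Rogers and Barucca [2] posed it for the Ornstein–Uhlenbeck process

$$d\mathbf X=-\mathbf A\mathbf X\,dt+\sqrt2\,d\mathbf b,\qquad \mathbf X\in\mathbb R^N, \tag{1}$$

where $\mathbf b$ is a Brownian motion. For symmetric $\mathbf A$ the distance to instability is $r=\lambda_{\min}(\mathbf A)$. They predict that $M$ snapshots at spacing $\Delta t$ give a relative error of order $(Mr\Delta t)^{-1/2}$, times a factor that diverges when the effective sample size falls to $N$. They refine the resulting GOE phase diagram with the Tracy–Widom correction to $r$.

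That theory assumes that all coordinates are observed. Each of its three applications uses 47 channels of a much larger system. In the plankton data these are 47 of about 28,600 taxonomic units. We determine how far the theory's precision can be achieved when only $K$ of the $N$ coordinates are recorded.

Two sources of randomness set the limit. The first is sampling noise, which decreases with $M$. The second is the disorder of the eigenvectors. Each mode enters the record with a random weight of order $K/N$, and these weights do not average out over time. A slow mode can hide behind a small rearrangement of the weights of faster ones. Exposing it requires analytic continuation from noisy data.

Subsampling is a recognised obstacle in the study of criticality [3]. Multistep regression removes its bias when one rate governs the autocorrelation [4]. Covariance statistics give the coupling strength of a random network from part of it [5, 6]. These works construct estimators, whereas we also need to exclude all better ones. Known lower bounds concern the identification of worst-case linear systems [7], the detection of a spike in a fully observed random matrix [8], and the number of exact matrix–vector products needed to find such a spike [9]. Power laws governed by harmonic measure are classical in analytic continuation [10]. Related power laws hold for extrapolating mixtures of exponentials [11], and complex analysis combined with duality has given statistical lower bounds [12]. We use these ideas for the scalar part of our problem.

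Our main new tool is a total variation comparison between the records of two systems with different spectra. It treats both sources of randomness together and covers all cross-correlations among a growing number of channels. It yields three lower bounds, each with the optimal exponent.

## 2 Results

Fix $\Delta t>0$ and a coupling $0<c<1/\sqrt2$. As in [2], the GOE drift is $\mathbf I+\mathbf W$, where $\mathbf W$ has off-diagonal variance $c^2/(2N)$. Its limiting spectrum is the semicircle law $\rho$ on $J=[r_-,r_+]$, with $r_\pm=1\pm\sqrt2c$.

Put $\varphi=e^{\sqrt{\log N}}$, and let $J_N$ be $J$ extended by $\varphi N^{-2/3}$ at each end. We call a spectrum $\Lambda=(0<\lambda_1\le\dots\le\lambda_N)$ *regular* if

$$\lambda_2,\dots,\lambda_N\in J_N,\qquad \sup_x\big|\#\{a:\lambda_a\le x\}-N\rho((-\infty,x])\big|\le\varphi. \tag{2}$$

The smallest eigenvalue $r=\lambda_1$ may lie far below the bulk.

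With probability tending to one, the GOE spectrum satisfies (2) and has $\lambda_1\in J_N$ [13, Theorem 2.2]. By interlacing, (2) also holds for the spiked drift $\mathbf I+\mathbf W-\theta\mathbf z\mathbf z^\top$, with $\mathbf z$ a uniform unit vector. For $\theta>c/\sqrt2$ its smallest eigenvalue tends to $1-\theta-c^2/(2\theta)$ [14]. Both ensembles have Haar eigenvectors independent of their eigenvalues.

Given $\Lambda$, draw Haar eigenvectors once and run (1) in its stationary state. The *record* $\mathbf Y_0,\dots,\mathbf Y_{M-1}\in\mathbb R^K$ consists of the first $K$ coordinates at times $k\Delta t$. Its law, averaged over the unknown eigenvectors, is $P_\Lambda$. Throughout, $N\to\infty$ and

$$K=N^{\kappa+o(1)},\qquad 0\le\kappa<1 .$$

Estimators may use $N$, $c$, $\Delta t$ and the exponents in each statement.

**The resolution horizon.** For $0\le s\le r_-$ define

$$h(s)=\frac{\int_s^{r_-}\Omega(\lambda)\,d\lambda}{\int_0^{r_-}\Omega(\lambda)\,d\lambda},\qquad \Omega(\lambda)=\prod_\pm\big(\cosh r_\pm\Delta t-\cosh\lambda\Delta t\big)^{-1/2}. \tag{3}$$

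This function decreases from $1$ to $0$. For $M=N^{\alpha+o(1)}$ define the *horizon* $s_*$ by

$$h(s_*)=\frac{1-\kappa}{\alpha-1}\quad\text{if }\alpha>2-\kappa,\qquad s_*=0\quad\text{otherwise}. \tag{4}$$

**Theorem 1.** *Let $M=N^{\alpha+o(1)}$.*

*(a) There is an estimator with $\hat r-\min(r,s_*)\to0$ in probability for every sequence of regular spectra with $\liminf r>0$.*

*(b) If two sequences of regular spectra satisfy $\liminf\lambda_1>s_*$ and $\liminf\lambda_1'>s_*$, then $d_{\rm TV}(P_\Lambda,P_{\Lambda'})\to0$.*

For $r$ bounded away from zero, the record thus determines $\min(r,s_*)$ and nothing beyond the horizon. In particular, the threshold for telling the GOE from a spiked GOE at distance $s\in(0,r_-)$ is

$$M^*=N^{1+o(1)}\,(N/K)^{1/h(s)}. \tag{5}$$

The estimator uses only single-channel autocovariances, so cross-correlations do not improve this exponent.

The formula simplifies near criticality. As $c\to1/\sqrt2$, the function $\Omega$ becomes proportional to $(r_-^2-\lambda^2)^{-1/2}$, with uniformly vanishing relative error. Hence $h(xr_-)\to\frac2\pi\arccos x$, and for $\alpha>2-\kappa$,

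$$\frac{s_*}{r_-}\longrightarrow\cos\Big(\frac\pi2\cdot\frac{1-\kappa}{\alpha-1}\Big). \tag{6}$$

In this limit the exponent $1/h$ in (5) is $3/2$ for a mode at half the bulk distance. It is about $3.48$ for a mode 10% below the edge and about $11.1$ for a mode 1% below it.

The horizon also has no optimal sampling interval. Halving $\Delta t$ strictly increases $h$ on $(0,r_-)$ (see Methods) and so lowers the exponent in (5).

**The approach to instability.** As $s\to0$, the threshold (5) falls to $N^2/K$. It keeps falling when the soft mode tends to zero with $N$.

**Theorem 2.** *Let $M=N^{\alpha+o(1)}$, $\beta>0$ and $\alpha_*=\max(2-\kappa-3\beta,\ \beta)$.*

*(a) If $\alpha>\alpha_*$, there is an estimator with $\hat r/r\to1$ in probability for every sequence of regular spectra with $r=N^{-\beta+o(1)}$.*

*(b) Let $\alpha<\alpha_*$. If two regular spectra differ only in their smallest eigenvalues, $N^{-\beta}$ and $2N^{-\beta}$, then $\limsup d_{\rm TV}(P_\Lambda,P_{\Lambda'})\le1/4$. On one of the two, any estimator therefore errs by more than 10% with probability at least $3/8-o(1)$.*

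The cost of resolution is $\max(N^2r^3/K,1/r)$, up to $N^{o(1)}$. It decreases as the system approaches instability, until $r=K^{1/4}N^{-1/2}$. Only then does the $1/r$ law of [2] take over. At $r=N^{-1/2}$, a single coordinate and $N^{1/2+\varepsilon}$ snapshots suffice. For these systems the breakdown at effective sample size $N$ is therefore not a limit on all estimators.

**The Tracy–Widom scale.** For the GOE, $N^{2/3}(r_--r)$ converges in law to $(c/\sqrt2)\,\mathrm{TW}_1$ [15]. This fluctuation is the part of $r$ that is specific to the system at hand.

**Theorem 3.** *Let $\mathbf A$ be the GOE drift, and define the record arbitrarily if $\mathbf A$ is unstable.*

*(a) If $\log M\le N^b$ with $b<(1-\kappa)/3$, the joint law of the spectrum and the record is within $o(1)$ in total variation of the product of its marginals. Hence, for every estimator and every $x>0$,*

$$\limsup\Pr\Big(|\hat r-r|\le \tfrac{c}{\sqrt2}\,xN^{-2/3}\Big)\le\sup_y\Pr(|\mathrm{TW}_1-y|\le x). \tag{7}$$

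*(b) If $\log M\ge N^b$ with $b>(1-\kappa)/3$, there is an estimator with $N^{2/3}(\hat r-r)\to0$ in probability.*

The right side of (7) is attained by a constant that ignores the data. Informally, a record resolves polynomials in $\mathbf A$ of degree $n\approx\log M$. Such polynomials blur together about $N/n^3$ edge modes, and $K$ channels separate them only when $N/n^3\lesssim K$. For $K=1$ this gives the depth $N^{1/3}$ at which the tridiagonal GOE model carries its edge fluctuations [16].

## 3 Discussion

The three theorems give the cost of inference from the bulk edge down to the instability. It is stretched exponential at the edge, polynomial below the edge, and smallest at $r\approx K^{1/4}N^{-1/2}$. Over most of this range the obstacle is the proximity of the soft mode to the other modes. Critical slowing down dominates only below the minimum.

This matters when a partial recording shows no slow mode. Within the model, a polynomially long record can exclude a mode only below the horizon $s_*$. For $M=N^{1+\varepsilon}$ and $\varepsilon\le1-\kappa$, it excludes no mode at any fixed positive rate, although it may contain far more snapshots than channels.

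Our results concern exponents at fixed $c$ and $\Delta t$, and the limit (6) is taken after $N\to\infty$. They assume symmetric drift, isotropic forcing and Haar eigenvectors. A soft mode concentrated on the recorded channels falls outside them, and we do not claim that the datasets of [2] satisfy these assumptions. We do not treat Ginibre drift or the joint limit in which the bulk itself becomes critical.

## 4 Methods

Constants $C$ may depend on fixed parameters but not on $N$, $K$ or $M$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor.

**Mode representation.** Let $\mathbf o_a\in\mathbb R^K$ be the recorded part of the $a$th eigenvector, so that $\sum_a\mathbf o_a\mathbf o_a^\top=\mathbf I$. We realise it as

$$\mathbf o_a=\Big(\sum_b\mathbf v_b\mathbf v_b^\top\Big)^{-1/2}\mathbf v_a,$$

with independent standard Gaussian vectors $\mathbf v_a$. The weights $w_a=|\mathbf o_a|^2$ are exchangeable, sum to $K$, and have law $\mathrm{Beta}(K/2,(N-K)/2)$. Thus $\mathrm{Var}(w_a)\le2K/N^2$, and $\log(Nw_1/K)$ is bounded in probability.

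Given $\mathbf A$, the record is centred Gaussian with covariance

$$\sum_a\mathbf R(\lambda_a)\otimes\mathbf o_a\mathbf o_a^\top,\qquad \mathbf R(\lambda)_{ij}=\gamma_{|i-j|}(\lambda),\qquad\gamma_l(\lambda)=\frac{e^{-l\lambda\Delta t}}{\lambda}. \tag{8}$$

The extreme values of the AR(1) spectral density give a constant $\sigma>0$ such that

$$2\sigma\mathbf I\preceq\mathbf R(\lambda)\preceq C\lambda^{-2}\mathbf I\qquad(0<\lambda\le3). \tag{9}$$

**Sample autocovariances.** For $l\le M/2$ and $M'=\lfloor M/2\rfloor$, let

$$\hat{\boldsymbol\Gamma}_l=\frac1{M'}\sum_{k<M'}\mathbf Y_{k+l}\mathbf Y_k^\top,\qquad \hat g_l=\operatorname{Tr}\hat{\boldsymbol\Gamma}_l .$$

The conditional mean of $\hat{\boldsymbol\Gamma}_l$ is $\boldsymbol\Gamma_l=\sum_a\gamma_l(\lambda_a)\mathbf o_a\mathbf o_a^\top$.

A sum $\sum_la_l\hat g_l$ is a quadratic form in the record. Its symmetric matrix has the form $\mathbf D\otimes\mathbf I$, with $|\mathbf D|^2\le C\sum a_l^2/M$. By (9), the covariance (8) is at most $C\,\mathbf I\otimes(\mathbf I+r^{-2}\mathbf o_1\mathbf o_1^\top)$. The variance formula for Gaussian quadratic forms gives

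$$\mathrm{Var}\Big(\sum_la_l\hat g_l\,\Big|\,\mathbf A\Big)\le\frac CM\big(K+w_1^2r^{-4}\big)\sum_la_l^2. \tag{10}$$

Similarly, each entry of $\hat{\boldsymbol\Gamma}_l$ has conditional variance at most $C/M$ when $r$ is bounded below.

**Harmonic measure.** Write $q=e^{-\lambda\Delta t}$, and call the image of $J$ the *slit*. Let $H$ be harmonic in the unit disc minus the slit, equal to $1$ on the circle and $0$ on the slit. We claim that $H(e^{-s\Delta t})=h(s)$.

The map $x=(q+1/q)/2=\cosh\lambda\Delta t$ sends this domain to the sphere minus $[-1,1]\cup[x_-,x_+]$, where $x_\pm=\cosh r_\pm\Delta t$. The differential

$$\big[(x^2-1)(x-x_-)(x-x_+)\big]^{-1/2}dx$$

is holomorphic there and imaginary along both cuts. The real part of its integral is therefore single-valued, harmonic and constant on each cut. Between the cuts the differential equals $\Delta t\,\Omega(\lambda)\,d\lambda$, which proves the claim.

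The function $H(q^2)$ is the harmonic measure of the circle in the disc with two slits removed: the slit for $\Delta t/2$ and its mirror image. Restoring the mirror slit to the domain strictly increases this measure. Hence halving $\Delta t$ increases $h$.

We use two standard facts [17]. The two-constants theorem states that, for a polynomial $f$,

$$|f(q)|\le\Big(\sup_{\rm slit}|f|\Big)^{1-H(q)}\Big(\sup_{\rm circle}|f|\Big)^{H(q)}. \tag{11}$$

The Riesz decomposition of the superharmonic function $1-H$ gives a finite positive measure $\mu$ on the slit with $1-H(q)=\int\log\big|\frac{1-yq}{q-y}\big|\,\mu(dy)$.

**Proof of Theorem 1(a).** Assume $\alpha>2-\kappa$, since otherwise $\hat r=0$ works. Put $L=\frac12\log(M/N)$. Choose points $y_i$ on the slit with $L^{-1}\sum_i\delta_{y_i}\to\mu$ weakly, and set

$$f(q)=e^L\prod_i\frac{q-y_i}{1-y_iq}=\sum_{l\ge0}a_lq^l .$$

Then $L^{-1}\log|f|\to H$ locally uniformly in the slit disc. Apply the maximum principle and Cauchy's estimate on contours close to the slit. They show that $f$ and $f'$ are at most $N^{o(1)}$ on any neighbourhoods shrinking to the slit.

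Cauchy's estimate also gives $|a_l|\le e^L$, and $|a_l|\le e^{CL}\varrho^{-l}$ for a fixed $\varrho\in(1,e^{r_-\Delta t})$. Truncating the series at $l\le\log^2N$ therefore changes $f$ and $f'$ by $o(1)$ on the disc. With sums so truncated, define

$$F=\sum_la_l\gamma_l,\qquad Z=\sum_la_l\hat g_l-K\int F\,d\rho .$$

The difference $Z-w_1F(r)$ has three parts.

- The sampling error has standard deviation at most $N^{o(1)}e^L\sqrt{K/M}=N^{o(1)}\sqrt{K/N}$, by (10).
- The sum $\sum_{a\ge2}w_aF(\lambda_a)$ has variance at most $N^{o(1)}K/N$, because the weights are exchangeable with constant sum.
- The mean of that sum differs from $K\int F\,d\rho$ by at most $N^{o(1)}K/N$, by (2).

Hence $Z=w_1F(r)+O_P(N^{o(1)}\sqrt{K/N})$. Let

$$\hat h=L^{-1}\log\max\big(N|Z|/K,\ \sqrt{N/K}\big).$$

Along any subsequence with $r\to s\in(0,r_-]$, we get $\hat h\to\max(h(s),h(s_*))$ in probability. So $\hat r=h^{-1}(\min(\hat h,1))$ has the stated property. ∎

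**Proof of Theorem 2(a).** We use a two-block form of multistep regression [4]. Choose $0<\varepsilon<\min(\beta,(\alpha-\alpha_*)/3)$ and $m=\lceil N^{\beta-\varepsilon}\rceil$. For $j=1,2$, let $Z_j$ be the average of $\hat g_l$ over $jm\le l<(j+1)m$.

The bulk contributes $O(Ke^{-m/C})$ to the conditional means. The soft mode contributes $(1+o(1))w_1/r$ to each, and the ratio of its two contributions is exactly $e^{rm\Delta t}$. By (10), the relative variance of $Z_j$ is at most

$$\frac{C}{Mm}\Big(\frac{Kr^2}{w_1^2}+\frac1{r^2}\Big)=O_P\big(N^{\varepsilon+\alpha_*-\alpha+o(1)}\big)=o_P\big((rm)^2\big).$$

Thus $\hat r=(m\Delta t)^{-1}\log|Z_1/Z_2|$ satisfies $\hat r/r\to1$. ∎

**Proof of Theorem 3(b).** We add a noise tolerance to the block Lanczos argument [18]. Take $k=\lceil N^{b'}\rceil$ with $(1-\kappa)/3<b'<b$. With probability tending to one, the spectrum is regular, $r\in J_N$, and $\|\hat{\boldsymbol\Gamma}_l-\boldsymbol\Gamma_l\|\le M^{-1/4}$ for all $l\le2k+1$.

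For a polynomial $\mathbf p(q)=\sum_{l\le k}\mathbf p_lq^l$ with values in $\mathbb R^K$, put $|\mathbf p|_1=\sum_l|\mathbf p_l|$. Writing $q_a=e^{-\lambda_a\Delta t}$, define

$$Q_x(\mathbf p)=\sum_{l,l'}\mathbf p_l^\top(\boldsymbol\Gamma_{l+l'+1}-x\boldsymbol\Gamma_{l+l'})\mathbf p_{l'}=\sum_a\frac{q_a-x}{\lambda_a}\langle\mathbf o_a,\mathbf p(q_a)\rangle^2 .$$

Let $\hat Q_x$ be its empirical version. Call $x\in[0,1]$ feasible if $\hat Q_x(\mathbf p)\le2M^{-1/4}|\mathbf p|_1^2$ for all $\mathbf p$, and let $\hat q$ be the smallest feasible value. The value $q_1$ is feasible. Every feasible $x$ satisfies $Q_x(\mathbf p)\le4M^{-1/4}|\mathbf p|_1^2$.

We show that this last inequality fails at $x=q_1-N^{-2/3}/\varphi$, and hence at all smaller $x$. Put $z=\min(x,q_{K+1})$. Then

$$q_1-z\ge(K/N)^{2/3}N^{-o(1)}.$$

For $K\le\varphi^3$ this follows from the choice of $x$, and for larger $K$ from (2).

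Choose a unit vector $\mathbf y$ orthogonal to $\mathbf o_2,\dots,\mathbf o_K$. The distance from $\mathbf v_1$ to the span of $\mathbf v_2,\dots,\mathbf v_K$ is the modulus of a standard Gaussian. It follows that $\langle\mathbf y,\mathbf o_1\rangle^2\ge N^{-3}$ with probability tending to one.

Take $\mathbf p(q)=T_k(q/z)\,\mathbf y$, with $T_k$ the Chebyshev polynomial. The modes with $q_a\le z$ contribute at least $-C$ to $Q_x$ in total. Every other mode either has $q_a>x$ or is annihilated by $\mathbf y$. Since $T_k(q_1/z)\ge e^{N^\varepsilon}$ for some $\varepsilon>0$, the first mode forces $Q_x(\mathbf p)\to\infty$. On the other hand, $M^{-1/4}|\mathbf p|_1^2\le M^{-1/4}C^k\to0$.

Therefore $|\hat q-q_1|\le N^{-2/3}/\varphi$, and $\hat r=-\Delta t^{-1}\log\hat q$ works. ∎

**The comparison principle.** The matrix $\mathbf R(\lambda)$ is analytic in $\Re\lambda>0$, and its norm is bounded on compact sets uniformly in $M$. Its Chebyshev series on $[r_-/2,3]$ thus converges geometrically. For a suitable constant $C_0$ and $n=\lceil C_0\log(MN)\rceil$, truncation gives a matrix polynomial $\tilde{\mathbf R}$ of degree at most $n$ with

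$$\|\mathbf R(\lambda)-\tilde{\mathbf R}(\lambda)\|\le(MN)^{-2}\qquad(\lambda\in J_N). \tag{12}$$

In the space $\mathcal E=\mathbb R\oplus\mathrm{Sym}_M$ put $e(\lambda)=(1,\mathbf R(\lambda))$ and $\tilde e(\lambda)=(1,\tilde{\mathbf R}(\lambda))$. The first component tracks the normalisation of the eigenvectors. Let $\mathbf u=(u_0,\dots,u_n)$ be the orthonormal polynomials of $\rho$. Define a seminorm on $\mathcal E$ by

$$\|d\|_*=\inf\Big\{\sqrt{\tfrac KN}\,\Big|\int\mathbf u\,d\nu\Big|+\tfrac{\sqrt K}N\,|\mathbf E|\ :\ d=\int\tilde e\,d\nu+(0,\mathbf E)\Big\}, \tag{13}$$

where $\nu$ ranges over finite signed measures on $J_N$. The first term is the cost of hiding part of $d$ in the eigenvector disorder. The second is the cost of hiding the rest in the sampling noise.

**Proposition 4.** *Fix $\varepsilon>0$ and suppose $Kn^3\le N^{1-3\varepsilon}$. Then $d_{\rm TV}(P_\Lambda,P_{\Lambda'})\to0$ uniformly over regular spectra with $\|e(\lambda_1)\|_*\le N^{-\varepsilon}$ and $\|e(\lambda_1')\|_*\le N^{-\varepsilon}$.*

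The proof occupies the Supplementary Information. Equation (S1) there gives $|\mathbf u|\le Cn^{3/2}$ on $J_N$. Under the same hypothesis on $n$, for large $N$ we thus have

$$\|e(\lambda)\|_*,\ \|\tilde e(\lambda)\|_*\le C\sqrt{Kn^3/N}\le N^{-\varepsilon}\qquad(\lambda\in J_N). \tag{14}$$

**Imitating a slow mode by bulk modes.**

**Lemma 5.** *Fix $s\in(0,r_-)$ and $h'\in(h(s),1)$. For every $x\in[s,r_-]$ and $\tau\ge1$ there is a signed measure $\nu$ on $J$, of total mass $1$ and total variation at most $C\tau$, such that*

$$\Big|\gamma_l(x)-\int\gamma_l\,d\nu\Big|\le C\tau^{1-1/h'}\qquad\text{for all }l\ge0 .$$

*Proof.* Let $F=a_\star+\sum_la_l\gamma_l$ be a finite real combination. Put $X=\sup_J|F|$ and $Y=\sum_l|a_l|$, so that $|a_\star|\le X+CY$. By continuity of (3), we can fix $\eta\in(0,r_+-r_-)$ such that replacing $r_+$ by $r_+-\eta$ keeps $h(s)$ below $h'$.

The difference

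$$(\lambda+\eta)F(\lambda+\eta)-\lambda F(\lambda)=a_\star\eta+\sum_la_l(e^{-l\eta\Delta t}-1)q^l$$

is a polynomial in $q$. Its modulus is at most $CX$ on the shortened slit and at most $C(X+Y)$ on the circle. By (11) it is at most $CX^{1-h'}(X+Y)^{h'}$ for $\lambda\in[s,r_-]$.

A bounded number of steps of length $\eta$ leads from $x$ into $J$. Summing the differences and using the weighted arithmetic–geometric mean inequality gives

$$|F(x)|\le C\tau X+C\tau^{1-1/h'}Y .$$

By Hahn–Banach, the functional $(F|_J,(a_l))\mapsto F(x)$ extends to $C(J)\oplus\ell^1$ with the same bound. Hence $F(x)=\int F\,d\nu+\sum_la_lb_l$, with $\nu$ of total variation at most $C\tau$ and $\sup_l|b_l|\le C\tau^{1-1/h'}$. Now take $F=1$ and $F=\gamma_l$. ∎

**Proof of Theorem 1(b).** Here $n=O(\log N)$. Fix $s\in(s_*,r_-)$ below both lower limits, and fix $h'\in(h(s),h(s_*))$. By (4),

$$\zeta:=1+\frac{1-\kappa}{h'}-\alpha>0 .$$

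By Proposition 4 and (14), it suffices to show that $\|e(x)\|_*\le N^{-\varepsilon}$ on $[s,r_-]$ for some small $\varepsilon$. Apply Lemma 5 with $\tau=N^{-2\varepsilon}\sqrt{N/K}$, and put $\mathbf E=\mathbf R(x)-\int\tilde{\mathbf R}\,d\nu$. Since $\nu$ has mass $1$, this decomposition is admissible in (13). Its first cost is at most $Cn^{3/2}N^{-2\varepsilon}$.

The lag-$l$ entries of $\mathbf R(x)-\int\mathbf R\,d\nu$ are bounded by $C\min(\tau^{1-1/h'},\tau e^{-ls\Delta t})$. With (12), this gives $|\mathbf E|\le C\sqrt{M\log N}\,\tau^{1-1/h'}+1$. The second cost is therefore at most

$$N^{-\zeta/2+2\varepsilon(1/h'-1)+o(1)}+N^{-1/2}.$$

Both costs are $o(N^{-\varepsilon})$ when $\varepsilon$ is small. ∎

**Proof of Theorem 2(b).** Suppose first that $\alpha<2-\kappa-3\beta$. In (13) take $\nu$ to be the unit mass at $1$. For $x\in\{N^{-\beta},2N^{-\beta}\}$ we have $|\mathbf R(x)|^2\le CM/x^3$, so

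$$\|e(x)\|_*\le C\sqrt{Kn^3/N}+C\sqrt{KM/(N^2x^3)} .$$

This is at most a negative power of $N$, and Proposition 4 applies.

Otherwise $\alpha<\beta$. The two records are the same function of the soft mode's path and of independent variables with a common law. Consider the Kullback–Leibler divergence of the path at rate $2N^{-\beta}$ from the path at rate $N^{-\beta}$. The initial value contributes $\frac12\log2-\frac14<0.1$, and each transition contributes $O(N^{-\beta})$. Since $MN^{-\beta}\to0$, Pinsker's inequality bounds the distance by $1/4$ for large $N$.

The final assertion holds because the two 10% intervals are disjoint. ∎

**Proof of Theorem 3(a).** Here $Kn^3\le N^{1-3\varepsilon}$ for some $\varepsilon>0$. By (14) and Proposition 4, all regular spectra with $\lambda_1\in J_N$ give records within $o(1)$ of each other in total variation. The GOE spectrum belongs to this set with probability tending to one, which proves asymptotic independence. Conditioning on an estimate independent of $r$, and using the continuity of the Tracy–Widom law, gives (7). ∎

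## References

1. R. M. May. Will a large complex system be stable? *Nature* 238, 413 (1972).
2. M. Costa, K. Hoshisashi, F. Morone, T. Rogers, P. Barucca. Fundamental limits of stability inference in high-dimensional complex systems. arXiv:2606.23644 (2026).
3. A. Levina, V. Priesemann, J. Zierenberg. Tackling the subsampling problem to infer collective properties from limited data. arXiv:2209.05548 (2022).
4. J. Wilting, V. Priesemann. Inferring collective dynamical states from widely unobserved systems. *Nat. Commun.* 9, 2325 (2018).
5. D. Dahmen, S. Grün, M. Diesmann, M. Helias. Second type of criticality in the brain uncovers rich multiple-neuron dynamics. *PNAS* 116, 13051 (2019).
6. Y. Hu, H. Sompolinsky. The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics. *PLoS Comput. Biol.* 18, e1010327 (2022).
7. A. Tsiamis, G. J. Pappas. Linear systems can be hard to learn. arXiv:2104.01120 (2021).
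8. A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. arXiv:1807.00891 (2018).
9. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221 (2018).
10. L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* 60, 901 (2020).
11. H. J. Brown, Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. *SIAM J. Math. Anal.* (2024).
12. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *Proc. COLT* (2017).
13. L. Erdős, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229, 1435 (2012).
14. F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 494 (2011).
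15. C. A. Tracy, H. Widom. On orthogonal and symplectic matrix ensembles. *Commun. Math. Phys.* 177, 727 (1996).
16. J. Ramírez, B. Rider, B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* 24, 919 (2011).
17. T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press (1995).
18. Y. Saad. On the rates of convergence of the Lanczos and the block-Lanczos methods. *SIAM J. Numer. Anal.* 17, 687 (1980).
19. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389 (2012).
20. D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer (2006).

# Supplementary Information

This supplement proves Proposition 4. We change one eigenvalue at a time. Gaussian integration by parts in the other eigenvectors and in the sampling noise bounds the derivatives of the law of the record. A further integration by parts in the eigenvector being changed gives the sharp dependence on $K$.

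Throughout, $Kn^3\le N^{1-3\varepsilon}$, $N$ is large and $N'=N-1$. A *background* is a list $x_1,\dots,x_{N'}\in J_N$ whose counting function is within $2\varphi$ of that of $N'\rho$. All bounds are uniform over backgrounds.

## A Polynomial bounds

We have $u_j(\lambda)=U_j(y)$, where $y=(\lambda-1)/(\sqrt2c)$ and $U_j$ is the Chebyshev polynomial of the second kind. On $J_N$ we have $|y|\le1+n^{-2}$. Put $\omega=\max(\sqrt{(1-y^2)_+},1/n)$. For $j\le n$,

$$|U_j|\le C/\omega,\qquad |U_j'|\le Cn/\omega^2 .$$

On $[-1,1]$ these follow from $U_j(\cos\theta)=\sin((j+1)\theta)/\sin\theta$ and Markov's inequality. They extend to $|y|\le1+n^{-2}$, where a polynomial of degree at most $n$ is bounded by $T_n(1+n^{-2})\le C$ times its maximum on $[-1,1]$. Consequently,

$$\sup_{J_N}|\mathbf u|\le Cn^{3/2},\qquad\int_{J_N}|\mathbf u'|\le Cn^{3/2}\log n,\qquad\int_{J_N}|\mathbf u||\mathbf u'|\le Cn^3. \tag{S1}$$

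For a polynomial $p$ of degree at most $n$, integration by parts against the counting function gives

$$\Big|\frac1{N'}\sum_ap(x_a)^2-\int p^2d\rho\Big|\le\frac{C\varphi}N\int_{J_N}|pp'|\le\frac{C\varphi n^3}N\int p^2d\rho\le\frac12\int p^2d\rho .$$

The empirical measure of the background therefore has orthonormal polynomials $\mathbf p=(p_0=1,p_1,\dots,p_n)$. By duality, every signed measure $\nu$ satisfies

$$\Big|\int\mathbf p\,d\nu\Big|\le\sqrt2\,\Big|\int\mathbf u\,d\nu\Big|. \tag{S2}$$

In particular, $|\mathbf p(x_a)|^2\le Cn^3$.

## B Conditioning of the background

Let $\mathbf V=(\mathbf v_1,\dots,\mathbf v_{N'})$ be a standard Gaussian $K\times N'$ matrix. Let $\boldsymbol\Psi=\boldsymbol\Psi(\mathbf V)$ be the $(n+1)K\times N'$ matrix with columns $\mathbf p(x_a)\otimes\mathbf v_a/\sqrt{N'}$. It is linear in $\mathbf V$, and $\mathbb E\boldsymbol\Psi\boldsymbol\Psi^\top=\mathbf I$.

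Call a quantity *negligible* if it is smaller than every fixed power of $1/N$. Outside an event of negligible probability, all $|\mathbf v_a|^2\le K\log^2N$. Truncating at this level changes the mean of $\boldsymbol\Psi\boldsymbol\Psi^\top$ negligibly. It bounds the squared column norms by $B=CN^{-3\varepsilon}\log^2N$.

The matrix Chernoff inequality [19] applies to independent positive semidefinite $d\times d$ matrices of norm at most $B$ whose means sum to $\mathbf I$. Their sum deviates from $\mathbf I$ by more than $t\le1$ with probability at most $2d\,e^{-t^2/(3B)}$. Hence $\|\boldsymbol\Psi\boldsymbol\Psi^\top-\mathbf I\|\le N^{-\varepsilon}$ outside an event of negligible probability. Cauchy–Schwarz on that event also gives $\mathbb E\|\boldsymbol\Psi\|^2\le C$.

Fix an even integer $k_0>2/\varepsilon$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ below $1/2$ and $0$ above $1$. Put

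$$\chi(\mathbf V)=\chi_0\Big(\operatorname{Tr}\big[2(\boldsymbol\Psi\boldsymbol\Psi^\top-\mathbf I)\big]^{k_0}\Big).$$

Then $\Pr(\chi\ne1)$ is negligible. On the support of $\chi$,

$$\tfrac12\mathbf I\preceq\boldsymbol\Psi\boldsymbol\Psi^\top\preceq\tfrac32\mathbf I,\qquad \tfrac12N'\,\mathbf I\preceq\mathbf V\mathbf V^\top\preceq\tfrac32N'\,\mathbf I. \tag{S3}$$

The second statement is the $p_0$ block of the first. In particular, the support is compact.

For a tensor-valued function $f$ of $\mathbf V$, write $\|f\|_{(k)}^2=\sum_{j\le k}\mathbb E|D^jf|^2$, where $D$ is the gradient in $\mathbf V$. Derivatives of $\chi$ of fixed positive order are bounded by a power of $N$ and vanish outside an event of negligible probability. Thus $\|\chi\|_{(k)}\le C_k$.

## C Derivatives of the law of the record

A *mode* is an element $e=(1,\mathbf R)\in\mathcal E$ with $\mathbf R\succeq\sigma\mathbf I$. Any $N$ modes define a record through (8). Its conditional law depends only on

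$$S=\sum_ae_a\otimes\mathbf v_a\mathbf v_a^\top=(\mathbf S_0,\boldsymbol\Sigma)\in\mathcal E\otimes\mathrm{Sym}_K .$$

Indeed, it is the law of $(\mathbf I\otimes\mathbf S_0^{-1/2})\mathbf Z$ with $\mathbf Z\sim\mathcal N(0,\boldsymbol\Sigma)$.

Fix a measurable set of records, and let $G(S)$ be its conditional probability. The function $G$ is smooth wherever $\mathbf S_0$ and $\boldsymbol\Sigma$ are positive definite. For $d\in\mathcal E$, define $\nabla^dG\in\mathrm{Sym}_K$ by requiring that $\langle\nabla^dG,\boldsymbol\Theta\rangle$ be the derivative of $G$ in the direction $d\otimes\boldsymbol\Theta$. The entries of these operators have constant coefficients, so they commute.

**Lemma S1.** *Fix a background, a mode $e$ and a vector $\mathbf v\in\mathbb R^K$. Let*

$$S=e\otimes\mathbf v\mathbf v^\top+\sum_{a\le N'}\tilde e(x_a)\otimes\mathbf v_a\mathbf v_a^\top .$$

*For all $d_1,\dots,d_m\in\mathcal E$,*

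$$\big|\mathbb E_{\mathbf V}\big[\chi\,(\nabla^{d_1}\otimes\dots\otimes\nabla^{d_m})G(S)\big]\big|\le C_mK^{-m/2}\prod_i\|d_i\|_* .$$

*The constant does not depend on $e$, $\mathbf v$ or the measurable set.*

*Proof.* Decompose each $d_i$ as in (13) and expand into $2^m$ terms. It suffices to bound each term by a product with one factor $C|\mathbf E|/N$ for each direction $(0,\mathbf E)$, and one factor $C|\int\mathbf u\,d\nu|/\sqrt N$ for each direction $\int\tilde e\,d\nu$.

*Sampling directions.* A direction $(0,\mathbf E)$ leaves $\mathbf S_0$ fixed. For these derivatives, $G=\mathbb E\,g(\boldsymbol\Sigma^{1/2}\boldsymbol\xi)$ with a fixed function $0\le g\le1$ and a standard Gaussian vector $\boldsymbol\xi$. By the heat equation for the Gaussian density, the $j$th derivative in the directions $\mathbf E_i\otimes\boldsymbol\Theta_i$ equals

$$2^{-j}\Big\langle\mathbb E\big[g(\boldsymbol\Sigma^{1/2}\boldsymbol\xi)\,\mathrm{He}_{2j}(\boldsymbol\xi)\big],\ \bigotimes_i\boldsymbol\Sigma^{-1/2}(\mathbf E_i\otimes\boldsymbol\Theta_i)\boldsymbol\Sigma^{-1/2}\Big\rangle,$$

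where $\mathrm{He}_{2j}$ is the Hermite tensor. Bessel's inequality bounds the norm of the expectation by $\sqrt{(2j)!}$. By (S3), $\boldsymbol\Sigma\succeq\frac12\sigma N'\mathbf I$ on the support of $\chi$.

Let $\mathcal G$ be the tensor formed by all the sampling derivatives in the term. On that support we obtain

$$|\mathcal G(S)|\le C_j\prod_i\frac{|\mathbf E_i|}{N}. \tag{S4}$$

*Eigenvector directions.* Let $d=\int\tilde e\,d\nu$ and $\mathbf m=\int\mathbf p\,d\nu$. For $\boldsymbol\Theta\in\mathrm{Sym}_K$ define a $K\times N'$ matrix by

$$(\mathcal L\boldsymbol\Theta)^\top=\frac1{2\sqrt{N'}}\,\boldsymbol\Psi^\top(\boldsymbol\Psi\boldsymbol\Psi^\top)^{-1}(\mathbf m\otimes\boldsymbol\Theta).$$

Its columns $\mathbf f_a$ satisfy $\sum_ap_j(x_a)\mathbf v_a\mathbf f_a^\top=\frac12m_j\boldsymbol\Theta$ for every $j\le n$. Moving $\mathbf V$ in the direction $\mathcal L\boldsymbol\Theta$ thus changes $\sum_ap_j(x_a)\mathbf v_a\mathbf v_a^\top$ at rate $m_j\boldsymbol\Theta$. Since $\tilde e$ is a polynomial of degree at most $n$, it changes $S$ at rate exactly $d\otimes\boldsymbol\Theta$.

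By (S3) and the product rule, the $j$th derivative of the linear map $\mathcal L$ in directions $\mathbf V_1,\dots,\mathbf V_j$ has operator norm at most

$$C_j\frac{|\mathbf m|}{\sqrt N}\prod_i\|\boldsymbol\Psi(\mathbf V_i)\| .$$

The squared Euclidean norm of a multilinear map equals its mean square on independent standard Gaussian arguments. Taking the $\mathbf V_i$ to be such arguments, and using $\mathbb E\|\boldsymbol\Psi\|^2\le C$, we get

$$|(D^j\mathcal L)f|\le C_j|\mathbf m|N^{-1/2}|f|$$

on the support of $\chi$. Here $f$ is any tensor, and $\mathcal L$ acts on one of its $\mathrm{Sym}_K$ factors. For smooth $f$ supported there, Leibniz's rule gives $\|\mathcal Lf\|_{(k)}\le C_k|\mathbf m|N^{-1/2}\|f\|_{(k)}$.

Now use the Gaussian divergence $\delta w=\sum_i(V_iw_i-\partial_iw_i)$, where $i$ runs over the entries of $\mathbf V$. It is the adjoint of $D$, and it satisfies [20, Section 1.3]

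$$\mathbb E|\delta w|^2\le\|w\|_{(1)}^2,\qquad\partial_i\delta w=w_i+\delta(\partial_iw).$$

Induction gives $\|\delta w\|_{(k)}\le C_k\|w\|_{(k+1)}$, with constants independent of all dimensions. For every smooth tensor-valued $\Phi$ we therefore have

$$\mathbb E\langle f,\nabla^d\Phi(S)\rangle=\mathbb E\langle\delta(\mathcal Lf),\Phi(S)\rangle,\qquad\|\delta(\mathcal Lf)\|_{(k)}\le C_k\frac{|\mathbf m|}{\sqrt N}\|f\|_{(k+1)} .$$

Start from $f=\chi\mathsf X$, with $\mathsf X$ a constant unit tensor, and apply this identity once for each eigenvector direction. The support never grows, and only $\mathcal G$ remains at the end. Conclude with (S4), (S2) and $\|\chi\|_{(m)}\le C_m$, and take the supremum over $\mathsf X$. ∎

## D Replacing one mode

**Lemma S2.** *Let $e,e'$ be modes with $\|e\|_*,\|e'\|_*\le N^{-\varepsilon}$. Adjoin either one to the modes $\tilde e(x_a)$ of a background. The two records differ in total variation by at most $C\|e-e'\|_*+N^{-2}$.*

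*Proof.* Put $d=e'-e$ and $e_t=e+td$ for $0\le t\le1$. Each $e_t$ is a mode with $\|e_t\|_*\le N^{-\varepsilon}$. Let $S_t$ be as in Lemma S1, with mode $e_t$ and an independent standard Gaussian $\mathbf v$.

For fixed $N$ and $M$, (S3) shows that the derivatives of $G$ at $S_t$ grow at most polynomially in $\mathbf v$ on the support of $\chi$. This justifies the following differentiation and integrations by parts. First,

$$\frac d{dt}\mathbb E[\chi G(S_t)]=\mathbb E\big[\chi\,\mathbf v^\top(\nabla^dG)\mathbf v\big].$$

For smooth $\Phi$ we have $\partial_{v_i}\Phi(S_t)=2\sum_kv_k\nabla^{e_t}_{ki}\Phi$. If $\mathcal D$ is a $K\times K$ matrix of constant-coefficient differential operators, integration by parts in $\mathbf v$ gives

$$\mathbb E\big[\chi\,\mathbf v^\top(\mathcal DG)\mathbf v\big]=\mathbb E\big[\chi\operatorname{Tr}\mathcal DG\big]+2\,\mathbb E\big[\chi\,\mathbf v^\top(\nabla^{e_t}\mathcal DG)\mathbf v\big].$$

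Products of operators here are matrix products. Iterating $k=\lceil1/\varepsilon\rceil$ times, the derivative in $t$ becomes

$$\sum_{m<k}2^m\,\mathbb E\big[\chi\operatorname{Tr}\big((\nabla^{e_t})^m\nabla^d\big)G\big]+2^k\,\mathbb E\big[\chi\,\mathbf v^\top\big((\nabla^{e_t})^k\nabla^dG\big)\mathbf v\big].$$

The $m$th trace pairs a derivative of order $m+1$ with a tensor of norm $K^{(m+1)/2}$. The last term pairs a derivative of order $k+1$ with a tensor of norm $|\mathbf v|^2K^{k/2}$. Apply Lemma S1 conditionally on $\mathbf v$. Since $\mathbb E|\mathbf v|^2=K$, the derivative is bounded in modulus by

$$C\|d\|_*\Big(\sum_{m<k}\|e_t\|_*^m+\sqrt K\,\|e_t\|_*^k\Big)\le C\|d\|_* .$$

Integrate over $t$. Removing $\chi$ at the two endpoints costs at most $2\Pr(\chi\ne1)\le N^{-2}$. The bound is uniform over measurable sets of records. ∎

## E Replacing the spectrum

*Proof of Proposition 4.* We proceed in three steps.

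First, replace $e(\lambda_a)$ by $\tilde e(\lambda_a)$ for all $a\ge2$. By (12) and $\sum_a\mathbf o_a\mathbf o_a^\top=\mathbf I$, the covariance (8) changes by at most $(MN)^{-2}$ in operator norm. Both covariances are at least $\sigma\mathbf I$. Pinsker's inequality for Gaussian laws bounds the total variation cost by $C\sqrt{KM}\,(MN)^{-2}$.

Second, replace $e(\lambda_1)$ by $\tilde e(\lambda_2)$. By the hypothesis, (14) and Lemma S2, this costs $O(N^{-\varepsilon})$. Treat $\Lambda'$ in the same way. We now have two sorted lists $(x_a)$ and $(x_a')$ in $J_N$. Their counting functions $\mathcal N$ and $\mathcal N'$ are each within $\varphi+1$ of that of $N\rho$.

Third, replace $x_a$ by $x_a'$ for $a=1,\dots,N$ in turn. After $a$ steps the counting function is $\min(a,\mathcal N')+(\mathcal N-a)_+$, which lies between $\mathcal N$ and $\mathcal N'$. At each step the other $N-1$ points therefore form a background. By (14), Lemma S2 and (S1), the total cost is at most

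$$\begin{aligned}
\frac1N+C\sqrt{\frac KN}\sum_a|\mathbf u(x_a)-\mathbf u(x_a')|
&\le\frac1N+C\sqrt{\frac KN}\int_{J_N}|\mathbf u'|\,|\mathcal N-\mathcal N'|\\
&\le\frac1N+C\varphi\log n\,\sqrt{\frac{Kn^3}N}.
\end{aligned}$$

This tends to zero because $\varphi=N^{o(1)}$ and $Kn^3\le N^{1-3\varepsilon}$. ∎
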